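\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\bX}{\mathbf{X}}

\title{\bf The upper Gini index exceeds the lower one under infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vila and Saulo split the $m$th Gini index into a lower and an upper part. We ask which part is larger. We prove that the upper part is strictly larger for every $m\geqslant3$ and every non-degenerate, non-negative, infinitely divisible distribution with finite mean. The expectations of the estimators are ordered in the same way at every sample size. Both facts follow from an exact formula obtained by reversing the jumps of a Poisson process one at a time. The formula also shows that the L-skewness of such a distribution is at least one quarter of its Gini coefficient, and that no constant above $1/(2\sqrt3)\approx0.289$ can replace one quarter. If the distribution is also unimodal, we prove that the median and all symmetrically trimmed means lie strictly below the mean. This covers all self-decomposable distributions in the class.
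\end{abstract}

\noindent{\small{\bf Keywords.} Extended lower and upper Gini indices, infinite divisibility, L-skewness, Lorenz curve, mean--median inequality.}\\
{\small{\bf Mathematics Subject Classification (2010).} MSC 60E07 $\cdot$ MSC 60E15 $\cdot$ MSC 62G30.}

\section{Introduction}

Income inequality arises both from poor individuals falling below the mean and from rich individuals rising above it. The Gini coefficient does not say which effect is stronger. Neither does the $m$th Gini index \citep{GR,HWW}, the normalized expected range of $m$ observations.

\citet{VS} separate the two effects. Their extended lower index measures the distance from the mean to the expected sample minimum, and their extended upper index measures the distance to the expected maximum. Up to normalization, these are the measures of \citet{Yit} and \citet{Aab}. Their paper and its sequel \citep{VS2} concentrate on the bias of the estimators. In their application, \citet{VS} report that the upper estimates are generally the larger ones, and attribute this to the maximum being a more extreme point of reference. Reflecting a bounded distribution exchanges the two distances, however, so the ordering must depend on the population. For which income models is it guaranteed?

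The classical answer involves the shape of the quantile function $Q$. The ordering holds, at least weakly, if $Q(p)+Q(1-p)$ is non-increasing on $(0,1/2)$. This is the case for increasing convex transforms of a symmetric variable, including the gamma and lognormal distributions; see \citet{vZ} and \citet{Mac}. Ehrhard's inequality extends this approach to convex functions of Gaussian vectors, for which \citet{Kw} obtained the mean--median inequality. Recent work establishes related skewness properties for particular families \citep{Kov,KNPW,GO}. Such shape conditions can fail for an income made up of a Poisson number of payments, which may have many modes and a median above its mean.

In this paper, we show that infinite divisibility alone forces the ordering. This property is shared by the gamma, lognormal, Pareto and inverse Gaussian models, by every compound Poisson sum of non-negative payments, and by independent sums of all of these \citep{SvH}. It is classical that these distributions have a positive third central moment when that moment exists, but this does not determine which index is larger (Section~\ref{sec:ex}). We prove the ordering (Corollary~\ref{cor:order}), a nearly optimal lower bound on the difference when $m=3$ (Theorem~\ref{thm:bound}), a pointwise asymmetry of the Lorenz curve in the unimodal case (Theorem~\ref{thm:uni}), and the ordering of the estimators in expectation (Theorem~\ref{thm:est}). We know of no earlier result that gives even the sign of the L-skewness on this whole class.

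Section~\ref{sec:pop} treats the population indices and Section~\ref{sec:est} their estimators. Section~\ref{sec:ex} gives examples that mark the limits of the results. Section~\ref{sec:data} returns to the data of \citet{VS}, and Section~\ref{sec:end} states what remains open.

\section{Ordering of the extended Gini indices, bounds and Lorenz asymmetry}\label{sec:pop}

Let $X_1,X_2,\ldots$ be independent copies of a non-negative variable $X$ with mean $\mu\in(0,\infty)$, and let $X_{1:m}\leqslant\cdots\leqslant X_{m:m}$ denote order statistics. The extended Gini indices and their difference are
\[
IG_{m;\min}=\frac{\mu-\E[X_{1:m}]}{m\mu},\qquad
IG_{m;\max}=\frac{\E[X_{m:m}]-\mu}{m\mu},\qquad
\Delta_m=IG_{m;\max}-IG_{m;\min}.
\]
Let $G=\E|X_1-X_2|/(2\mu)$ be the Gini coefficient. For $m=2$ both indices equal $G/2$. For $m=3$ their sum is $G$, and the L-skewness of \citet{Hos} is
\[
\tau_3=\frac{\E[X_{3:3}-2X_{2:3}+X_{1:3}]}{3\mu G}=\frac{3\Delta_3}{G}.
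\]
With $L(p)=\mu^{-1}\int_0^pQ(u)\dd u$ the Lorenz curve, put
\begin{equation}\label{eq:A}
A(p)=\{1-L(1-p)-p\}-\{p-L(p)\}=\frac1\mu\int_p^{1-p}\{\mu-Q(u)\}\dd u,\qquad 0\leqslant p\leqslant\tfrac12 .
\end{equation}
Thus $A(p)$ is the excess income share of the richest fraction $p$ minus the shortfall of the poorest fraction $p$. The Lorenz representations of the indices \citep{VS} give
\begin{equation}\label{eq:DA}
\Delta_m=(m-1)\int_0^{1/2}A(p)\{(1-p)^{m-2}-p^{m-2}\}\dd p .
\end{equation}

\medskip
\noindent{\bf Assumption.} Throughout Sections~\ref{sec:pop} and~\ref{sec:est}, $X$ is non-degenerate and infinitely divisible.
\medskip

Equivalently \citep{Sato}, $X$ is distributed as a constant $x_0\geqslant0$ plus the sum of the points of a Poisson process on $(0,\infty)$. The intensity $\nu$ of this process is the L\'evy measure, and
\[
0<\int_0^\infty a\,\nu({\rm d}a)=\mu-x_0<\infty .
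\]
In particular, $X$ is unbounded above. We will use Mecke's equation \citep[Chapter~4]{LP}: if $\Pi$ is a Poisson process with $\sigma$-finite intensity $\eta$, then
\begin{equation}\label{eq:mecke}
\E\sum_{z\in\Pi}H(z,\Pi-\delta_z)=\int\E[H(z,\Pi)]\,\eta({\rm d}z),
\end{equation}
provided that $H\geqslant0$ or that the left side is finite for $|H|$.

For weights $c=(c_1,\ldots,c_n)$ with sum zero and $x\in\mathbb{R}^n$, write
\[
T_c(x)=\sum_{k=1}^nc_kx_{k:n},\qquad
w_{kl}=(c_l-c_{l-1})-(c_{k+1}-c_k),\quad 1\leqslant k<l\leqslant n.
\]
Adding the same constant to all coordinates leaves $T_c$ unchanged. Also, $|T_c(x)-T_c(y)|\leqslant C\max_i|x_i-y_i|$, where $C=\sum_k|c_k|$. We call $c$ \emph{convex} if its successive differences are non-decreasing. In that case all $w_{kl}\geqslant0$, and $w_{1n}>0$ unless $c$ is affine. Let $e_1,\ldots,e_n$ be the coordinate vectors and let $t_+=\max\{t,0\}$.

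\begin{lemma}\label{lem:flip}
For all $x\in\mathbb{R}^n$ and $a>0$,
\[
\sum_{i=1}^n\{T_c(x+ae_i)-T_c(x-ae_i)\}=\sum_{k<l}w_{kl}\,(a-x_{l:n}+x_{k:n})_+ .
\]
\end{lemma}
\begin{proof}
By symmetry, assume $x_1\leqslant\cdots\leqslant x_n$. For all but finitely many $s>0$, the $k$th coordinate of $x+se_k$ is untied and has rank $k+\#\{l>k:x_l-x_k<s\}$. The derivative of $T_c(x+se_k)$ is the weight attached to this rank. This and the same argument for a downward move give
\begin{align*}
\frac{\rm d}{{\rm d}s}T_c(x+se_k)&=c_k+\sum_{l>k}(c_l-c_{l-1})\mathbf{1}_{\{x_l-x_k<s\}},\\
-\frac{\rm d}{{\rm d}s}T_c(x-se_l)&=c_l-\sum_{k<l}(c_{k+1}-c_k)\mathbf{1}_{\{x_l-x_k<s\}}.
\end{align*}
Sum the first line over $k$ and the second over $l$, add the results using $\sum_kc_k=0$, and integrate over $s\in(0,a)$.
\end{proof}

We now connect a sample to its reflection. Let $\Pi=\{(a_j,I_j,U_j)\}$ be a Poisson process on $(0,\infty)\times\{1,\ldots,n\}\times(0,1)$ whose intensity is the product of $\nu$, counting measure and Lebesgue measure. For $\theta\in[0,1]$, define
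\[
Y^\theta=\sum_{j:\,U_j\leqslant\theta}a_je_{I_j}-\sum_{j:\,U_j>\theta}a_je_{I_j}.
\]
For each $\theta$, the coordinates of $Y^\theta$ are independent and identically distributed. We realize the sample $\bX=(X_1,\ldots,X_n)$ as $X_i=x_0+Y_i^1$. Its total is $S=nx_0+\sum_ja_j$, and $Y^0=-Y^1$.

\begin{theorem}\label{thm:id}
Let $c$ have sum zero, and let $g\geqslant0$ be measurable with $\E[Sg(S)]<\infty$. Then
\begin{multline}\label{eq:id}
\E\big[g(S)\{T_c(\bX)-T_c(-\bX)\}\big]\\
=\int_0^1\!\!\int_0^\infty\E\Big[g(S+a)\sum_{k<l}w_{kl}\,(a-Y^\theta_{l:n}+Y^\theta_{k:n})_+\Big]\nu({\rm d}a)\dd\theta .
\end{multline}
This quantity is non-negative if $c$ is convex. It is positive if, in addition, $c$ is not affine and $g>0$ on $(0,\infty)$.
\end{theorem}
\begin{proof}
Almost surely, the $U_j$ are distinct and $\sum_ja_j<\infty$. Let $V_j$ be the vector $Y^{U_j}$ computed without the $j$th point. We claim that
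\begin{equation}\label{eq:tel}
T_c(\bX)-T_c(-\bX)=T_c(Y^1)-T_c(Y^0)=\sum_j\{T_c(V_j+a_je_{I_j})-T_c(V_j-a_je_{I_j})\}.
\end{equation}
If there are finitely many points, the sum telescopes when they are ordered by $U_j$. In general, discard the points with $a_j\leqslant\varepsilon$ and let $\varepsilon\downarrow0$. Each term converges, and the $j$th term is bounded in absolute value by $2Ca_j$. So \eqref{eq:tel} follows by dominated convergence.

Multiply \eqref{eq:tel} by $g(S)$. The absolute values of the terms then sum to at most $2CSg(S)$, so \eqref{eq:mecke} applies. It shows that the left side of \eqref{eq:id} equals
\[
\int_0^1\!\!\int_0^\infty\E\Big[g(S+a)\sum_{i=1}^n\{T_c(Y^\theta+ae_i)-T_c(Y^\theta-ae_i)\}\Big]\nu({\rm d}a)\dd\theta .
\]
Lemma~\ref{lem:flip} now gives \eqref{eq:id} and the non-negativity.

For any $a>0$ and $\theta$, some interval of length $a/2$ contains $Y_1^\theta$ with positive probability. By independence, it contains all $n$ coordinates with positive probability. Under the additional hypotheses, the term $(k,l)=(1,n)$ therefore has positive expectation. Since $\nu\neq0$, the integral is positive.
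\end{proof}

\begin{remark}
Changing one summand at a time is Lindeberg's method, and interpolation between infinitely divisible laws is developed in \citet{HPS}. The new ingredient is Lemma~\ref{lem:flip}, which gives the interpolation a sign.
\end{remark}

\begin{corollary}\label{cor:order}
For every $m\geqslant3$, we have $IG_{m;\max}>IG_{m;\min}$. More precisely, with $n=m$,
\begin{equation}\label{eq:gap}
m\mu\Delta_m=\int_0^1\!\!\int_0^\infty\sum_{k=1}^{m-2}\E\big[(a-Y^\theta_{m:m}+Y^\theta_{k:m})_+\big]\,\nu({\rm d}a)\dd\theta .
\end{equation}
\end{corollary}
\begin{proof}
Take $g=1$ and $c_k=\mathbf{1}_{\{k=m\}}-1/m$. Then $T_c(\bX)=X_{m:m}-S/m$ and $T_c(-\bX)=S/m-X_{1:m}$. The weights are convex and not affine. Moreover, $w_{kl}=1$ if $l=m$ and $k\leqslant m-2$, and $w_{kl}=0$ otherwise.
\end{proof}

\begin{corollary}\label{cor:convex}
For every continuous convex function $J$ on $[0,1]$,
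\begin{equation}\label{eq:J}
\int_0^1J(u)\{Q(u)+Q(1-u)-2\mu\}\dd u\geqslant0 .
\end{equation}
In particular, $\int_0^pA(u)\dd u\geqslant0$ for all $p\in[0,1/2]$.
\end{corollary}
\begin{proof}
Let $c_k=J((k-1)/(n-1))$, minus the constant that makes the sum zero. Recall that
\[
\E[X_{k:n}]=n\binom{n-1}{k-1}\int_0^1Q(u)u^{k-1}(1-u)^{n-k}\dd u .
\]
Hence Theorem~\ref{thm:id} with $g=1$ gives \eqref{eq:J} with $J$ replaced by its Bernstein polynomial of degree $n-1$. These polynomials converge uniformly to $J$, and $Q$ is integrable, so \eqref{eq:J} follows. For the last assertion, take $J(u)=(p-u)_+$ and integrate by parts, using $A(0)=0$ and $\mu A'(u)=Q(u)+Q(1-u)-2\mu$ almost everywhere.
\end{proof}

\begin{remark}
Corollary~\ref{cor:convex} compares $X$ with its reflection $2\mu-X$ through integrated Lorenz curves, as in the inverse stochastic dominance of \citet{MS}.
\end{remark}

We next bound $\Delta_3$ from below in terms of $G$ alone. This requires the following estimate.

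\begin{lemma}\label{lem:half}
We have $\displaystyle\int_0^\infty\E\big[(a-|X_1-X_2|)_+\big]\,\nu({\rm d}a)\geqslant\frac{\mu G}{2}$.
\end{lemma}
\begin{proof}
The characteristic function of $X_1-X_2$ is $e^{-\psi}$, where $\psi(\xi)=2\int(1-\cos a\xi)\,\nu({\rm d}a)$. We use the identities
\[
|y|=\frac2\pi\int_0^\infty\frac{1-\cos\xi y}{\xi^2}\dd\xi,\qquad
(a-|y|)_+=\frac2\pi\int_0^\infty\frac{(1-\cos a\xi)\cos\xi y}{\xi^2}\dd\xi .
\]
They show that $\mu G=\pi^{-1}\int_0^\infty(1-e^{-\psi})\xi^{-2}\dd\xi$, and that the left side of the lemma is $\pi^{-1}\int_0^\infty\psi e^{-\psi}\xi^{-2}\dd\xi$. Both are finite. It therefore suffices to prove
\begin{equation}\label{eq:fourier}
\int_0^\infty\frac{(1+2\psi)e^{-\psi}-1}{\xi^2}\dd\xi\geqslant0 .
\end{equation}

Let $r(\xi)=\sqrt{\psi(\xi)}$, which is the norm of $a\mapsto e^{{\rm i}a\xi}-1$ in $L^2(\nu)$. This function is continuous, and it is subadditive by the triangle inequality. Since $(1-\cos a\xi)/\xi\leqslant a$, dominated convergence gives $r(\xi)=o(\sqrt\xi)$ as $\xi\downarrow0$. Define
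\[
\bar r(\xi)=\frac1\xi\int_0^\xi r(s)\dd s,\qquad \rho(\xi)=\int_0^\xi\frac{r(s)}s\dd s .
\]
Both are $o(\sqrt\xi)$ at zero. Averaging $r(\xi)\leqslant r(s)+r(\xi-s)$ over $s\in(0,\xi)$ gives $r\leqslant2\bar r$. Consequently $2\bar r'=2(r-\bar r)/\xi\leqslant r/\xi=\rho'$, and so
\[
r\leqslant2\bar r\leqslant\rho .
\]
For fixed $r\geqslant0$, the function $v\mapsto(1+2rv)e^{-v^2}$ has derivative $(2r-2v-4rv^2)e^{-v^2}$, which is non-positive for $v\geqslant r$. Hence
\[
\frac{(1+2r^2)e^{-r^2}-1}{\xi^2}\geqslant\frac{(1+2r\rho)e^{-\rho^2}-1}{\xi^2}
=\frac{\rm d}{{\rm d}\xi}\left(\frac{1-e^{-\rho^2}}{\xi}\right).
\]
The last expression in parentheses tends to zero both as $\xi\downarrow0$ and as $\xi\to\infty$. Integration gives \eqref{eq:fourier}.
\end{proof}

\begin{theorem}\label{thm:bound}
We have
\[
IG_{3;\max}-IG_{3;\min}\geqslant\frac{G^2}{12},\qquad\text{or equivalently}\qquad\tau_3\geqslant\frac G4 .
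\]
\end{theorem}
\begin{proof}
Take $n=3$, fix $\theta$, and put
\[
M_k(\theta)=\int_0^\infty\!\!\int_{\mathbb{R}}\PP(x<Y_1^\theta\leqslant x+a)^k\dd x\,\nu({\rm d}a),\qquad k=1,2,3.
\]
Let $R_k$ be the range of $Y_1^\theta,\ldots,Y_k^\theta$. The set of $x$ for which $(x,x+a]$ contains these $k$ variables has length $(a-R_k)_+$. Thus $M_k(\theta)=\int\E[(a-R_k)_+]\,\nu({\rm d}a)$, and in particular $M_1(\theta)=\mu-x_0\leqslant\mu$.

The modulus of the characteristic function of $Y_1^\theta$ is $e^{-\psi/2}$ for every $\theta$. Therefore $Y_1^\theta-Y_2^\theta$ has the law of $X_1-X_2$, and Lemma~\ref{lem:half} gives $M_2(\theta)\geqslant\mu G/2$. By \eqref{eq:gap} and the Cauchy--Schwarz inequality,
\[
3\mu\Delta_3=\int_0^1M_3(\theta)\dd\theta\geqslant\int_0^1\frac{M_2(\theta)^2}{M_1(\theta)}\dd\theta\geqslant\frac{\mu G^2}4 .\qedhere
\]
\end{proof}

\begin{remark}
When $\E[X^3]<\infty$, the inequality $(\int a^2\dd\nu)^2\leqslant\int a\dd\nu\int a^3\dd\nu$ gives the familiar fact that the moment skewness of $X$ is at least its coefficient of variation. Theorem~\ref{thm:bound} is the counterpart for L-moments, and it needs only a finite mean.
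\end{remark}

Corollary~\ref{cor:convex} controls integrals of $A$. Under unimodality, the integrand in \eqref{eq:DA} is itself positive. Here \emph{unimodal} means that, apart from a possible atom at the mode, the law has a density that is non-decreasing to the left of the mode and non-increasing to its right.

\begin{theorem}\label{thm:uni}
Suppose that $X$ is also unimodal. Then:
\begin{enumerate}
\item[(i)] $\E[(X-\mu)\mathbf{1}_{\{|X-\mu|\leqslant y\}}]\leqslant0$ for every $y>0$;
\item[(ii)] $\PP(X<\mu)>1/2$, so the median is strictly less than the mean;
\item[(iii)] $A(p)>0$ for every $p\in(0,1/2)$, that is, $(1-2p)^{-1}\int_p^{1-p}Q(u)\dd u<\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $Z=X-\mu$ and $h(y)=\E[Z\mathbf{1}_{\{|Z|\leqslant y\}}]$. Since $Z$ is centered, bounded below by $x_0-\mu$ and unbounded above,
\begin{equation}\label{eq:far}
h(y)=-\E[Z\mathbf{1}_{\{Z>y\}}]<0,\qquad y\geqslant\mu-x_0 .
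\end{equation}

(i) Suppose first that $\nu$ is finite. Then $X$ has an atom at $x_0$, which must be the mode. So $Z$ has a non-increasing density $f$ on $(x_0-\mu,\infty)$, and $h(y)=\int_0^ys\{f(s)-f(-s)\}\dd s\leqslant0$ for $y<\mu-x_0$. Together with \eqref{eq:far}, this proves (i).

Now suppose that $\nu$ is infinite. Then $X$ has no atoms \citep[Theorem~27.4]{Sato}. So $Z$ has a density $f$ that is non-decreasing on $(-\infty,z_0]$ and non-increasing on $[z_0,\infty)$ for some $z_0$, where we set $f(z_0)=\infty$. The function $h$ is absolutely continuous, with $h(0)=0$ and
\begin{equation}\label{eq:hprime}
h'(y)=y\{f(y)-f(-y)\}\quad\text{almost everywhere.}
\end{equation}
For bounded measurable $\varphi$, equation \eqref{eq:mecke} gives the standard size-bias identity
\[
\E[Z\varphi(Z)]=\int_0^\infty a\,\E[\varphi(Z+a)-\varphi(Z)]\,\nu({\rm d}a).
\]
Taking $\varphi=\mathbf{1}_{[-y,y]}$, we obtain
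\begin{equation}\label{eq:h}
h(y)=\int_0^\infty a\int_0^a\{f(-y-s)-f(y-s)\}\dd s\,\nu({\rm d}a).
\end{equation}

Consider any $y>0$ with $f(y)>f(-y)$. Necessarily $-y<z_0$. We claim that $f(y-s)\geqslant f(-y-s)$ for all $s\geqslant0$. If $y-s\leqslant z_0$, this follows from monotonicity. Otherwise,
\[
f(y-s)\geqslant f(y)>f(-y)\geqslant f(-y-s).
\]
Hence $h(y)\leqslant0$ by \eqref{eq:h}. In view of \eqref{eq:hprime}, this shows that $h'\leqslant0$ almost everywhere on $\{h>0\}$. If $h(y)$ were positive at some $y$, integrating $h'$ from the last zero of $h$ before $y$ would give a contradiction.

(ii) By Fubini's theorem, part (i) and \eqref{eq:far},
\begin{equation}\label{eq:clip}
\E\left[\frac{Z}{\max\{t,|Z|\}}\right]=\int_t^\infty\frac{h(y)}{y^2}\dd y<0,\qquad t\geqslant0 .
\end{equation}
Here $\PP(Z=0)=0$, because the only possible atom of $X$ is $x_0<\mu$. The case $t=0$ gives $\PP(Z<0)>\PP(Z>0)$, which proves (ii).

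(iii) Put $t=Q(1-p)-\mu$. If $t\leqslant0$, then $Q\leqslant\mu$ on $(p,1-p)$, and $Q<\mu$ on $(p,1/2)$ by (ii). So $A(p)>0$ by \eqref{eq:A}.

If $t>0$, then $tZ/\max\{t,|Z|\}=Z-(Z-t)_++(-Z-t)_+$. Thus \eqref{eq:clip} gives $\E[(Z-t)_+]>\E[(-Z-t)_+]$, and
\[
\int_{1-p}^1\{Q(u)-\mu\}\dd u=pt+\E[(Z-t)_+]>pt+\E[(-Z-t)_+]\geqslant\int_0^p\{\mu-Q(u)\}\dd u .
\]
The difference between the two outer expressions is $\mu A(p)$.
\end{proof}

\begin{corollary}\label{cor:sd}
Statements (i)--(iii) hold for every non-degenerate, non-negative, self-decomposable variable with finite mean.
\end{corollary}
\begin{proof}
Every self-decomposable law on the real line is infinitely divisible and, by \citet{Yam}, unimodal.
\end{proof}

\begin{remark}
Statement (i) is the stochastic dominance condition of \citet{Kov}, taken at the mean. Corollary~\ref{cor:sd} contains the mean--median inequality for the McKay Type~I distribution in \citet[Corollary~2.8]{GO}, who also obtain much more precise bounds for that family.
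\end{remark}

\section{Ordering of the extended Gini index estimators}\label{sec:est}

For $n\geqslant m$ and a position $i\in\{1,\ldots,m\}$, the estimators of \citet{VS} can be written as
\begin{align*}
\widehat{{}_iIG}_{m;\min}&=\frac n{mS}\binom nm^{-1}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}\big[X_{j_i}-\min\{X_{j_1},\ldots,X_{j_m}\}\big],\\
\widehat{{}^iIG}_{m;\max}&=\frac n{mS}\binom nm^{-1}\sum_{1\leqslant j_1<\cdots<j_m\leqslant n}\big[\max\{X_{j_1},\ldots,X_{j_m}\}-X_{j_i}\big].
\end{align*}
We set both to zero when $S=0$. They are unbiased under gamma populations but not in general, so Corollary~\ref{cor:order} does not by itself order their expectations. The next result shows that the bias never reverses the ordering.

\begin{theorem}\label{thm:est}
For all $n\geqslant m\geqslant3$ and all positions $i,i'$,
\[
\E\big[\widehat{{}^iIG}_{m;\max}\,\big|\,S\big]\geqslant\E\big[\widehat{{}_{i'}IG}_{m;\min}\,\big|\,S\big]\quad\text{a.s.},
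\qquad
\E\big[\widehat{{}^iIG}_{m;\max}\big]>\E\big[\widehat{{}_{i'}IG}_{m;\min}\big].
\]
\end{theorem}
\begin{proof}
By exchangeability, $\E[X_j\mid S]=S/n$ for every $j$. With ties broken arbitrarily, the observation of rank $k$ is the largest in $\binom{k-1}{m-1}$ subsamples and the smallest in $\binom{n-k}{m-1}$ of them. Put
\[
c_k=\binom{k-1}{m-1}\Big/\binom nm-\frac1n .
\]
These weights sum to zero. On $\{S>0\}$, the difference of the two conditional expectations is
\[
\frac n{mS}\,\E[T_c(\bX)-T_c(-\bX)\mid S].
\]
The differences $c_{k+1}-c_k=\binom{k-1}{m-2}/\binom nm$ are non-decreasing, vanish at $k=1$, and are positive at $k=n-1$. So $c$ is convex and not affine. Apply Theorem~\ref{thm:id} with $g(0)=0$ and $g(s)=\mathbf{1}_B(s)/s$ for $s>0$. Letting $B$ range over the Borel subsets of $(0,\infty)$ gives the first assertion, and $B=(0,\infty)$ gives the second.
\end{proof}

\begin{remark}
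The same argument has a form that involves no population. Assign finitely many payments of fixed positive sizes independently and uniformly among $n$ individuals. Reversing their signs one at a time and using Lemma~\ref{lem:flip} shows that the expected excess of the richest individual over the average is at least the expected shortfall of the poorest.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

Table~\ref{tab} compares $\Delta_3$ with the bound of Theorem~\ref{thm:bound}. The entries follow from $\E[X_{3:3}]=\int_0^\infty(1-F^3)$ and $\E[X_{1:3}]=\int_0^\infty(1-F)^3$, where $F$ is the distribution function.

\begin{table}[ht]
\centering
\caption{Extended Gini indices for $m=3$. The Poisson entries are rounded.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Distribution & Infinitely divisible & $IG_{3;\min}$ & $IG_{3;\max}$ & $\Delta_3$ & $G^2/12$\\
\midrule
Exponential & yes & $2/9$ & $5/18$ & $1/18$ & $1/48$\\
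Gamma$(2,1)$ & yes & $14/81$ & $131/648$ & $19/648$ & $3/256$\\
Poisson$(1)$ & yes & $0.243$ & $0.281$ & $0.038$ & $0.023$\\
Beta$(2,1)$ & no & $11/105$ & $10/105$ & $-1/105$ & $1/300$\\
\bottomrule
\end{tabular}
\end{table}

The last row shows that the ordering can fail without infinite divisibility. A positive third central moment does not restore it. Indeed, mix Beta$(2,1)$ with an atom of mass $K^{-2}$ at $K$. As $K\to\infty$, the third central moment tends to $+\infty$, while $\Delta_3\to-1/105$.

The Poisson family shows that Theorem~\ref{thm:bound} is close to optimal, and that Theorem~\ref{thm:uni} needs its extra hypothesis.

\begin{proposition}\label{prop:poisson}
Let $X\sim\text{Poisson}(\lambda)$.
\begin{enumerate}
\item[(i)] As $\lambda\to\infty$, $\tau_3/G\to1/(2\sqrt3)$.
\item[(ii)] If $1/e<p<1/2$ and $\lambda=\log(1/p)$, then $A(p)<0$.
\end{enumerate}
\end{proposition}
\begin{proof}
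(i) Here $\nu=\lambda\delta_1$. The variable $Y_1^\theta$ is a difference of independent Poisson variables with means $\lambda\theta$ and $\lambda(1-\theta)$. If $q_\theta$ is its probability mass function, then \eqref{eq:gap} reads
\[
3\lambda\Delta_3=\lambda\int_0^1\sum_kq_\theta(k)^3\dd\theta=\int_0^1\E\big[\{\sqrt\lambda\,q_\theta(Y_1^\theta)\}^2\big]\dd\theta .
\]
By Fourier inversion, $q_\theta\leqslant(2\pi)^{-1}\int_{-\pi}^\pi e^{-\lambda(1-\cos\xi)}\dd\xi=O(\lambda^{-1/2})$ uniformly in $\theta$. By the local central limit theorem, the last expectation tends to $\int\phi^3=1/(2\pi\sqrt3)$, where $\phi$ is the standard normal density. Hence $3\lambda\Delta_3\to1/(2\pi\sqrt3)$. The central limit theorem and uniform integrability give $\lambda G^2\to1/\pi$. Since $\tau_3/G=3\Delta_3/G^2$, the claim follows.

(ii) We have $\lambda<1$, $F(0)=p$ and $F(1)=e^{-\lambda}(1+\lambda)>2/e>1-p$. So $Q=1$ on $(p,1-p)$, and $A(p)=(1-2p)(\lambda-1)/\lambda<0$.
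\end{proof}

\begin{remark}
The quantile condition described in the Introduction does not cover all self-decomposable laws. Take $x_0=0$ and $\nu({\rm d}a)=\beta a^{-1}\mathbf{1}_{\{a<1\}}\dd a$. This generalized Dickman law is self-decomposable, and its distribution function on $[0,1]$ is $e^{-\gamma\beta}x^\beta/\Gamma(\beta+1)$, with $\gamma$ Euler's constant \citep[Chapter~4]{ABT}. Since $e^{-\gamma}>1/2$, the median is below $1$ when $\beta$ is slightly above $1$. Then $Q$ is strictly concave near $1/2$, so the condition fails. The mode is at least $1$, so Corollary~\ref{cor:sd} cannot be extended to a mode--median--mean inequality.
\end{remark}

\section{Application to real data}\label{sec:data}

\citet{VS} tabulate the 2023 GDP per capita of eleven South American countries. The mean is $22{,}640.92$ international dollars. Over the $165$ triples of countries, the average maximum is $32{,}610.13$ and the average minimum is $14{,}662.27$.

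The estimators for a fixed position $i$ depend on the order in which the data are listed, and Theorem~\ref{thm:est} concerns an unsorted sample. We therefore average them over $i=1,2,3$, which removes this dependence. The lower and upper estimates are then $0.1175$ and $0.1468$, and the estimated Gini coefficient is $0.264$. The difference, $0.029$, exceeds the value $0.264^2/12\approx0.006$ given by Theorem~\ref{thm:bound}. With eleven observations this comparison is descriptive only. It does clarify the role of the gamma model fitted in that paper: every infinitely divisible model predicts a positive difference, whatever its parameters.

\section{Concluding remarks}\label{sec:end}

Under infinite divisibility, the upper part of the $m$th Gini index exceeds the lower part for every $m\geqslant3$, both in the population and in expectation at every sample size. The bound $\tau_3\geqslant G/4$ is a necessary condition for infinite divisibility that can be estimated from the two extended indices and that requires no moments beyond the first.

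Two questions remain open. First, we have shown only that the best constant $\kappa$ in $\tau_3\geqslant\kappa G$ lies in $[1/4,\,1/(2\sqrt3)]$. Second, we do not know whether $A(p)\geqslant0$ for all $p\leqslant1/e$ without unimodality. By Proposition~\ref{prop:poisson}, no larger range of $p$ is possible.

\end{document}
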